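# Simultaneous Stabilization of Linear Systems with Multiple Input Delays at Every Common Delay: A Sharp Limit and an Exact Single-Input Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks when a finite family of linear systems with multiple input delays admits, for each value of a known common input delay, one finite dimensional linear time-invariant controller that stabilizes all its members. For systems with $m$ inputs and $p$ outputs, this is possible only if the multiplicity vectors of their open right half-plane poles span an affine space of dimension at most $mp$. The bound is attained. For systems with a single input or a single output, a necessary and sufficient condition is obtained, for any number of systems and without genericity assumptions. When the common delay is the only delay, this condition can be decided by finitely many rational operations and sign tests. The main tool is a quantitative half-plane version of Borel's theorem on sums of zero-free functions. Two examples illustrate the results.

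## 1 Introduction

A basic question about time-delay systems is how long an input delay a finite dimensional controller can compensate. For one stabilizable and detectable system
$$
\dot x(t)=Ax(t)+\sum_jB_ju(t-\tau_j),\qquad y(t)=Cx(t), \tag{1}
$$
there is no limit. The delays can be removed by model reduction [1], and a finite dimensional stabilizing controller always exists [2].

The question is harder when one controller has to serve several systems. This happens when a plant has several operating modes. It also happens in consensus, where one protocol must stabilize a copy of the agent for each nonzero Laplacian eigenvalue. Three groups of results are relevant.

**A. Low gain designs.** Building on truncated predictor feedback [3], Zhou and Cong [4] introduced truncated pseudo-predictor feedback for (1). For controllable agents with all poles on the imaginary axis, they showed that one state feedback gain handles all nonzero Laplacian eigenvalues, however large the known delays are.

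**B. Analytic interpolation.** For exponentially unstable agents, gain margin optimization gives consensus conditions that link the delay, the poles and the graph [5, 6]. In these problems the systems to be stabilized are multiples of one plant.

**C. Delay-free simultaneous stabilization.** The problem is solved for two plants [7, 8] and for generic families of at most $\max\{m,p\}$ plants [9]. Interpolation methods for larger families are developed in [10, 11]. Already for three scalar plants, no finite test made of rational operations and sign checks exists [12].

The aim of this paper is to determine which families can be simultaneously stabilized under an arbitrarily large delay, when every finite dimensional linear time-invariant controller is allowed. The contributions are as follows.

1. For any $m$ and $p$, we prove a sharp limit on the variety of unstable poles in such a family (Theorem 1). In particular, take $mp+2$ systems, each with an open right half-plane pole that the others lack. They have no common controller once the delay is long enough, however close to each other they are.

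2. For $\min\{m,p\}=1$, which includes single-input state feedback, we give a necessary and sufficient condition (Theorem 2). Shared poles, repeated poles, imaginary-axis poles and incommensurate delays are all allowed. We do not obtain an exact condition for $\min\{m,p\}\ge2$.

3. For $\min\{m,p\}=1$, the condition becomes a rank test and a sign test when the systems have pairwise different unstable poles (Corollary 1). When the common delay is the only delay, it is always a finite rational test (Corollary 3), in contrast with [12].

The necessity proofs belong to the line of ideas started by Borel [13], Bloch and Cartan [14]. Recent advances are Yamanoi's theorem [15] and the proof of the modified Cartan conjecture by Eremenko, Xu and Zhang [16]. We need a statement on the whole half-plane, with variable coefficients and with rates, and we prove it directly.

Section 2 formulates the problem. Section 3 proves a splitting property and Theorem 1. Section 4 gives the exact criterion, and Section 5 applies it. Two examples are presented in Section 6, and Section 7 concludes.

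**Notation:** $\mathbf C_+$ is the open right half-plane and $\overline{\mathbf C}_+$ is its closure. The ring $\mathcal A$ consists of the functions that are holomorphic near $\overline{\mathbf C}_+$, are real on the real axis, and have a finite limit as $s\to\infty$ in $\overline{\mathbf C}_+$. Its *units* are the elements with no zero in $\overline{\mathbf C}_+\cup\{\infty\}$. We write $|g|_D=\sup_D|g|$. Products and inequalities of vectors are componentwise. A *chain* is a sequence $\mathcal P_0,\dots,\mathcal P_\ell$ ($\ell\ge0$) of partitions of $\{1,\dots,N\}$ in which $\mathcal P_0$ has one block and each partition strictly refines the previous one.

## 2 System Description and Problem Formulation

Consider $N$ real systems
$$
\dot x_i(t)=A_ix_i(t)+\sum_jB_{ij}u(t-h-\tau_{ij}),\qquad y(t)=C_ix_i(t), \tag{2}
$$
where $x_i\in\mathbf R^{n_i}$, $u\in\mathbf R^m$ and $y\in\mathbf R^p$. The finitely many delays $\tau_{ij}\ge0$ are fixed, and $h\ge0$ is the common delay. A controller is a real system of any order $n_c$,
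$$
\dot x_c=A_cx_c+B_cy,\qquad u=C_cx_c+D_cy. \tag{3}
$$

**Definition 1.** The family (2) is *stabilizable at delay $h$* if one controller (3) makes all $N$ closed loops exponentially stable. The controller may depend on $h$.

Put
$$
G_i(s)=C_i(sI-A_i)^{-1}\sum_jB_{ij}e^{-\tau_{ij}s},\qquad d_i(s)=\frac{\det(sI-A_i)}{(s+1)^{n_i}} .
$$
For $a\in\mathbf C_+$, let $\mu_i(a)$ be the algebraic multiplicity of $a$ as an eigenvalue of $A_i$. Let $\pi_i(s)=\prod_{a\in\mathbf C_+}(s-a)^{\mu_i(a)}$. We regard $\mu_i$ as a finitely supported real vector.

Let $K$ be the transfer function of (3), and let $X=\det(sI-A_c)/(s+1)^{n_c}$. The normalized characteristic function of the $i$th closed loop is
$$
f_i=X\,d_i\det\left(I-e^{-hs}KG_i\right)\in\mathcal A,\qquad f_i(\infty)=1. \tag{4}
$$
The loop is of retarded type, so it is exponentially stable if and only if $f_i$ is a unit. For each controller, (4) gives
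$$
\frac{f_i/d_i}{f_j/d_j}=1+O\!\left(e^{-h\operatorname{Re}s}\right)\qquad\text{as } s\to\infty \text{ in }\overline{\mathbf C}_+ . \tag{5}
$$
The constant in (5) depends on the controller.

## 3 A Limit for Systems with Any Number of Inputs and Outputs

### 3.1 Splitting of the Characteristic Functions

In this subsection, $d_1,\dots,d_N$ are any rational elements of $\mathcal A$ with $d_i(\infty)=1$. We are given a sequence of delays $h\to\infty$ and, for each of them, units $f_1,\dots,f_N$ satisfying $f_i(\infty)=1$ and (5). We are also given finitely many fixed rows $c\in\mathcal A^N$, called *relations*, such that $\sum_ic_if_i=0$ throughout the sequence. All limits refer to this sequence.

We identify $\mathbf C_+$ with the unit disc by $z=(s-1)/(s+1)$, and fix $D=\{|z|\le r_0\}$ with $0<r_0<1$. Let $g_{ij}=\log(f_i/f_j)$, with $g_{ij}=0$ at $s=\infty$. For an index set $I$ and a relation $c$, put
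$$
S_I=\sum_{i\in I}c_if_i/f_{\min I},\qquad \rho_I=1+\max_{i,j\in I}|g_{ij}|_D .
$$
For a chain, put $\rho_t=\max_{I\in\mathcal P_t}\rho_I$.

**Proposition 1.** *After passing to a subsequence, there is a chain with the following properties.*

*(a) If $i,j$ lie in one block of $\mathcal P_\ell$, then $d_i/d_j$ has no zero or pole in $\mathbf C_+$, and $f_i/f_j\to d_i/d_j$ locally uniformly there.*

*(b) For $t\ge1$, $I\in\mathcal P_t$ and every relation, $\rho_{t-1}^{-1}\log|S_I|_D\to-\infty$.*

*(c) For $I\in\mathcal P_\ell$ and every relation, $\sum_{i\in I}c_id_i=0$.*

We use a standard type of minimum modulus estimate, which is proved in the appendix.

**Lemma 1.** *Let $(1+r_0)/2\le R\le1$ and $0<\delta<R/4$. Let $\varphi$ be holomorphic on $|z|\le R$, with $|\varphi|\le e^S$ there and $|\varphi|_D\ge e^{-S}$. Then the mean of $\max_{|z|=r}\log^+(1/|\varphi|)$ over $r\in[R-2\delta,R-\delta]$ is at most $C_0S/\delta$, where $C_0$ depends only on $r_0$.*

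**Proof of Proposition 1.**

*Step 1: the effect of the delay.* For an integer $C\ge1$, define
$$
\|I\|_C=\max_{i,j\in I}\ \max_{|z|<1}\,(1-|z|)^C|g_{ij}(z)| .
$$
The maximum exists because each $g_{ij}$ is bounded. Along a diagonal subsequence, each $\|I\|_C$ is bounded or tends to infinity. Call $I$ *settled* if $\|I\|_C$ is bounded for some $C$.

Fix $\sigma\ge1$ to the right of all zeros of the $d_i$. On the line $\operatorname{Re}s=\sigma$ we have $1-|z|\ge|s+1|^{-2}$. By (5), the function $e^{h(s-\sigma)}\big(g_{ij}-\log(d_i/d_j)\big)/(s+1)^{2C}$ is bounded on $\operatorname{Re}s\ge\sigma$. For $i,j\in I$, the maximum principle gives on that half-plane
$$
\big|g_{ij}-\log(d_i/d_j)\big|\le\big(\|I\|_C+O(1)\big)\,|s+1|^{2C}e^{-h(\operatorname{Re}s-\sigma)} . \tag{6}
$$

If $I$ is settled, the $g_{ij}$ are locally bounded. By (6) and Vitali's theorem, they converge on $\mathbf C_+$ to a holomorphic logarithm of $d_i/d_j$. So (a) holds on settled sets, and $\rho_I$ is bounded for them.

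If $I$ is not settled, the same argument gives $g_{ij}/\|I\|_C\to0$ locally uniformly, for each fixed $C$. Hence
$$
\|I\|_C/\rho_I\to\infty,\quad\text{and the points where }\|I\|_C\text{ is attained tend to }|z|=1. \tag{7}
$$
Choose integers $Q\to\infty$ so slowly that (7) still holds for $C=Q,2Q,\dots,NQ$ and all unsettled $I$.

*Step 2: reduction to one split.* We shall prove the following.

**Claim.** *Let $I$ be unsettled, let $C=tQ$ with $1\le t<N$, and put $T=\|I\|_{C+Q}$. Suppose that $|S_I|_D\le\exp(-\|I\|_C)$ for every relation. Then, along a subsequence, $I$ splits into at least two sets $J$ such that $|S_J|_D\le e^{-T}$ for every relation.*

Granting the Claim, start from $\mathcal P_0$, for which $S_I=0$. To obtain $\mathcal P_t$, apply the Claim with $C=tQ$ to an unsettled block of $\mathcal P_{t-1}$ that has the largest $\rho_I$ along a subsequence.

The quantity $\|I\|_C$ increases with $I$ and decreases with $C$. So every block of $\mathcal P_t$ satisfies the bound required at the next stage. Also $\rho_{t-1}=O(\rho_I)$, and therefore $T/\rho_{t-1}\to\infty$ by (7). Since $\rho_t$ does not increase with $t$, this gives (b).

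After at most $N-1$ splits all blocks are settled, which gives (a). Passing to the limit in $S_I$ gives (c).

*Step 3: choice of discs.* We now prove the Claim. Let $M(r)=\max_{i,j\in I}\max_{|z|\le r}|g_{ij}|$. Let $T$ be attained at radius $1-\eta$, so that $\eta\to0$. Put $H=\eta^{-Q/2}$. Then $\eta^{-1}$ and $e^{Q}$ are both $H^{o(1)}$, and
$$
M(1-\eta)=T\eta^{-C-Q},\qquad M(1-\eta/2)\le2^{C+Q}M(1-\eta),\qquad \|I\|_C\ge TH^2 .
$$
Since $M(r_0)\le\rho_I\le T$, there is $r_1\in(r_0,1-\eta)$ with $M(r_1)=TH$. The bound $M(r_1)\le T(1-r_1)^{-C-Q}$ shows that $r_1\to1$.

The function $\log M$ is convex in $\log r$, so its slope for $r\le1-\eta$ is $O(Q/\eta)$. Therefore
$$
M(r_1-\eta)=TH^{1-o(1)} . \tag{8}
$$

For $0\le\vartheta\le1$, let $D_\vartheta=\{|z|\le r_1-\vartheta\eta\}$. By Helly's selection theorem, we may assume that the nonincreasing functions
$$
\vartheta\mapsto\frac{\log^+\left(|g_{ij}|_{D_\vartheta}/T\right)}{\log H}\in[0,1]
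$$
converge pointwise. Choose an open interval $\Theta\subset(0,1)$ on which each limit is either identically zero or everywhere positive. Write $i\sim j$ in the first case. This is an equivalence relation on $I$, and by (8) it has at least two classes. These classes will be the sets $J$.

Call a sequence $\varphi$ of holomorphic functions on the unit disc

- *moderate* if $\log|\varphi|_{D_\vartheta}\le TH^{o(1)}$ for every $\vartheta\in\Theta$;
- *negligible* if it is moderate and, for some $\varepsilon>0$, eventually $\log|\varphi|_D\le-TH^\varepsilon$.

The moderate sequences form a ring, which is closed under $d/dz$ by Cauchy's estimates. It contains the $c_i$, all $g_{ij}$ with $i,j\in I$, and $e^{g_{ij}}$ for $i\sim j$. In particular, it contains each $S_J$.

In the three circles theorem for $D\subset D_\vartheta\subset D_{\vartheta'}$, the weight of $D$ is at least a constant times $\eta$. So a negligible sequence satisfies $\log|\varphi|_{D_\vartheta}\le-TH^{\varepsilon/2}$ for every $\vartheta\in\Theta$. The same theorem shows that $S_I$ is negligible, because $\log|S_I|_D\le-TH^2$ and $\log|S_I|_{D_0}\le TH+O(1)$.

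*Step 4: elimination.* Let $j_1,\dots,j_k\in I$ be pairwise inequivalent, and suppose that $\sum_{\alpha=1}^k\varphi_\alpha f_{j_\alpha}=0$ with moderate $\varphi_\alpha$. We show by induction on $k$ that every $\varphi_\alpha$ is negligible. The differentiation step is Borel's [13].

The case $k=1$ is trivial. Let $k\ge2$, and suppose that $\varphi_1$, say, is not negligible. Along a subsequence, $\log|\varphi_1|_D\ge-TH^{o(1)}$. With $g_\alpha=g_{j_\alpha j_1}$, we have
$$
\varphi_1+\sum_{\alpha\ge2}\varphi_\alpha e^{g_\alpha}=0. \tag{9}
$$
Since $|g_\alpha|_D\le T$, some $\alpha\ge2$ also satisfies $\log|\varphi_\alpha|_D\ge-TH^{o(1)}$ along a further subsequence.

Differentiating (9) and eliminating its first term gives
$$
\sum_{\beta\ge2}\psi_\beta e^{g_\beta}=0,\qquad \psi_\beta=\varphi_1\varphi_\beta'-\varphi_1'\varphi_\beta+\varphi_1\varphi_\beta g_\beta' .
$$
The $\psi_\beta$ are moderate, so they are negligible by induction.

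Fix $\vartheta_1<\vartheta_2<\vartheta_3$ in $\Theta$. Lemma 1 provides a circle between $D_{\vartheta_2}$ and $D_{\vartheta_1}$ on which $\log|\varphi_1|$ and $\log|\varphi_\alpha|$ both have modulus at most $TH^{o(1)}$. On this circle, the logarithmic derivative of $\varphi_\alpha e^{g_\alpha}/\varphi_1$ equals $\psi_\alpha/(\varphi_1\varphi_\alpha)$, which tends to zero. Hence the oscillation of $\operatorname{Re}g_\alpha$ on the circle is at most $TH^{o(1)}$.

Since $|g_\alpha|\le T$ at $z=0$, the Borel–Carathéodory inequality gives $|g_\alpha|_{D_{\vartheta_3}}\le TH^{o(1)}$. Thus $j_\alpha\sim j_1$, a contradiction. This completes the induction.

Finally, let $J_1$ be the class of $\min I$. Then
$$
(S_{J_1}-S_I)f_{\min J_1}+\sum_{J\ne J_1}S_Jf_{\min J}=0 .
$$
So every $S_J$ is negligible, and the Claim follows. ∎

### 3.2 A Sharp Bound on the Unstable Poles

**Theorem 1.** *If the family (2) is stabilizable at an unbounded set of delays $h$, then the affine span of $\mu_1,\dots,\mu_N$ has dimension at most $mp$. For all $m$ and $p$, equality holds for some family that is stabilizable at every delay.*

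**Proof.** It suffices to show that any $mp+2$ of the $\mu_i$ are affinely dependent, so let $N=mp+2$.

Regard $X$ and the entries of $e^{-hs}K$ in (4) as $mp+1$ indeterminates over the fraction field of $\mathcal A$. Then $f_1,\dots,f_N$ are algebraically dependent over this field. Each is homogeneous of degree one in $X$, so there is a homogeneous relation
$$
\sum_\alpha c_\alpha f^\alpha=0,\qquad c_\alpha\in\mathcal A\setminus\{0\},
$$
which depends on neither $h$ nor the controller. Here $f^\alpha=\prod_if_i^{\alpha_i}$.

The monomials have equal degree, so they satisfy (5) with $d^\alpha$ in place of $d_i$. Apply Proposition 1 to them. By (c), each final block contains two different exponents $\alpha$ and $\beta$. By (a), $\sum_i(\alpha_i-\beta_i)\mu_i=0$. Since $\sum_i(\alpha_i-\beta_i)=0$, this is an affine dependence.

For sharpness, let $E_{jk}$ be the $p\times m$ matrix units, and take distinct numbers $\lambda_{jk}>0$. Consider the $mp$ first-order systems $E_{jk}/(s-\lambda_{jk})$, together with one stable system whose transfer function is zero. Their affine dimension is $mp$.

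Apply Corollary 1 below, whose proof does not use the present theorem, to the scalar pair $\{1/(s-\lambda_{jk}),\,0\}$. It gives a stable controller $K_{kj}$ that stabilizes $e^{-hs}/(s-\lambda_{jk})$. By (4), the stable controller $K=[K_{kj}]$ stabilizes the whole family. ∎

## 4 An Exact Criterion for a Single Input or a Single Output

### 4.1 Statement of the Criterion

From now on $\min\{m,p\}=1$. Put $q=mp$, and write each $G_i$ as a row of length $q$. Let $W$ be the $N\times(q+1)$ matrix over $\mathcal A$ whose $i$th row is $d_i\,[\,1\ \ G_i\,]$. Its first column is $d=(d_i)$. By (4), the vector $f=(f_i)$ belongs to the $\mathcal A$-module
$$
\mathcal M_h=\left\{W\begin{bmatrix}X\\ e^{-hs}Y\end{bmatrix}:X\in\mathcal A,\ Y\in\mathcal A^q\right\}.
$$
A unit with value $1$ at infinity is positive on $[0,\infty)$. The following assumption is therefore necessary for stabilizability at any delay.

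**Assumption 1.** No row of $W$ vanishes at a point of $\overline{\mathbf C}_+$, and $W(0)\xi>0$ for some $\xi\in\mathbf R^{q+1}$.

For a vector function or germ $v$, write $v\in\mathcal V$ if $v$ is a combination of the columns of $W$ with meromorphic coefficients. Equivalently, $cv=0$ for finitely many rows $c\in\mathcal A^N$ that span the left kernel of $W$ over the fraction field. These rows are our relations.

For a partition $\mathcal P$, write $v\in\mathcal V_{\mathcal P}$ if $\mathbf 1_Iv\in\mathcal V$ for every block $I$, where $\mathbf 1_I$ is the indicator vector. Thus $d\in\mathcal V_{\mathcal P}$ means that the indicator of each block is an affine function of $G_i$ with meromorphic coefficients.

Let $\Delta$ be a minor of $W$ of the largest size that does not vanish identically. Its numerator is a real quasi-polynomial, so it has finitely many real zeros. Let $E$ be the finite set of points $a\in\mathbf C_+$ with $\operatorname{Im}a\ge0$ that are zeros of some $\pi_i$ or real zeros of $\Delta$. Fix an integer $\nu\ge1$ that is at least the order of $\Delta$ at each point of $E$.

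The *jet* of a holomorphic germ at $a\in E$ is its class modulo $(s-a)^\nu$. If $a$ is real, only real germs are used. The jets of $N$-vectors form a finite dimensional space, in which we define:

- $M(a)$, the subspace of jets of the germs $W\xi$ with $\xi$ holomorphic;
- $V_{\mathcal P}(a)$, the subspace of jets of the holomorphic germs in $\mathcal V_{\mathcal P}$;
- $U(a)$, the multiplicative group of jets whose components are nonzero at $a$, and positive there if $a$ is real;
- $U_{\mathcal P}(a)$, the subgroup of $U(a)$ whose components agree within each block of $\mathcal P$.

Given a chain, define
$$
Z_0(a)=M(a)\cap U(a),\qquad Z_t(a)=\operatorname{cl}\Big(U_{\mathcal P_t}(a)\cdot\big(Z_{t-1}(a)\cap V_{\mathcal P_t}(a)\big)\Big), \tag{10}
$$
where the closure is taken in $U(a)$. Each $Z_t(a)$ is semialgebraic, invariant under $U_{\mathcal P_t}(a)$, and contained in $V_{\mathcal P_t}(a)$. None of these sets depends on $h$.

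**Theorem 2.** *Let $\min\{m,p\}=1$. The following statements are equivalent.*

*(i) The family (2) is stabilizable at every delay $h\ge0$.*

*(ii) It is stabilizable at an unbounded set of delays.*

*(iii) Assumption 1 holds, and there is a chain such that*

- *(C1) $\pi_i=\pi_j$ whenever $i,j$ lie in one block of $\mathcal P_\ell$, and $d\in\mathcal V_{\mathcal P_\ell}$;*
- *(C2) for every $a\in E$, the jet of $(d_i/\pi_i)_i$ belongs to $Z_\ell(a)$.*

**Remark 1.** The recursion (10) describes the two design moves that survive a long delay. The characteristic functions of a whole block can be multiplied by a common factor, and they can be perturbed slightly. The theorem says that if these moves fail, then so does every controller (3) for large $h$.

We need two lemmas, both proved in the appendix.

**Lemma 2.**

*(a) If $v\in\mathcal A^N\cap\mathcal V$, then $\Delta v\in W\mathcal A^{q+1}$. If a holomorphic germ in $\mathcal V$ has its jet in $M(a)$, then it equals $W\xi$ with $\xi$ holomorphic.*

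*(b) Any jets in $V_{\mathcal P}(a)$, $a\in E$, are attained simultaneously by some $v\in\mathcal A^N\cap\mathcal V_{\mathcal P}$.*

*(c) Let $a$ lie in the interior of $D$, and let $v\in\mathcal A^N$. The distance from the jet of $v$ to $V_{\mathcal P}(a)$ is at most a constant times the largest of the numbers $|\sum_{i\in I}c_iv_i|_D$, over all relations $c$ and blocks $I$.*

**Lemma 3.** *Let Assumption 1 hold. Suppose that some $f\in\mathcal M_h$ has $f_i(\infty)=1$ and $f_i\ne0$ throughout $\mathbf C_+$, for all $i$. Then the family is stabilizable at delay $h$.*

Since (i) clearly implies (ii), two implications remain.

### 4.2 Proof that (ii) Implies (iii)

Choose $D$ with $E$ in its interior. Apply Proposition 1 to stabilizing controllers along a sequence $h\to\infty$. Parts (a) and (c) give (C1).

Fix $a\in E$ and omit it from the notation. Let $u^t\in U$ be the jet whose components are $f_i/f_{\min I}$ for $i\in I\in\mathcal P_t$. Say that a sequence is *$\rho$-near* a set if its distance to that set is at most $e^{-\omega\rho}$ for some $\omega\to\infty$. We show by induction that $u^t$ is $\rho_t$-near $Z_t$. For $t=0$ we have $u^0\in Z_0$.

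For $t\ge1$, write $u^{t-1}=w\,u^t$ with $w\in U_{\mathcal P_t}$. By Cauchy's estimates, the jets $u^{t-1}$, $u^t$, $w$ and their inverses have norm at most $e^{O(\rho_{t-1})}$. By Proposition 1(b) and Lemma 2(c), $u^t$ is $\rho_{t-1}$-near $V_{\mathcal P_t}$. Hence $u^{t-1}$ is $\rho_{t-1}$-near both $V_{\mathcal P_t}\cap U$ and $Z_{t-1}$.

We now use the global Łojasiewicz inequality [17, Section 2.6]. For nonempty closed semialgebraic sets $Z,Z'\subset\mathbf R^n$, there are constants $C$ and $k$ such that
$$
\min\{1,\operatorname{dist}(u,Z\cap Z')\}^k\le C(1+|u|)^k\big(\operatorname{dist}(u,Z)+\operatorname{dist}(u,Z')\big)
$$
for all $u$. The distance to the empty set is taken to be infinite.

Apply this inequality after embedding $U$ as a closed set by $u\mapsto(u,u^{-1})$. The norm bounds above show that the embedding preserves $\rho_{t-1}$-nearness. So $u^{t-1}$ is $\rho_{t-1}$-near $Z_{t-1}\cap V_{\mathcal P_t}$. Multiplying by $w^{-1}$ and using $\rho_t\le\rho_{t-1}$ completes the induction.

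By Proposition 1(a), $u^\ell$ converges in $U$ to the jet with components $d_i/d_{\min I}$. This limit lies in the closed set $Z_\ell$. By (C1), it differs from the jet of $(d_i/\pi_i)_i$ by a factor in $U_{\mathcal P_\ell}$; note that $d_i/\pi_i>0$ on $(0,\infty)$. This proves (C2). ∎

### 4.3 Proof that (iii) Implies (i)

Fix $h\ge0$. Let $b$ be the product of the factors $(s-a)/(s+1)$ over the zeros $a$ of $\Delta$ in $E\cup\overline E$, counted with multiplicity. Let $b_0$ be the corresponding product for $a=0$. Put
$$
\theta=\frac{e^{-hs}\Delta}{(s+1)\,b\,b_0}\in\mathcal A .
$$
This function is holomorphic away from $-1$ and vanishes at infinity. For some $\varepsilon\in(0,1)$, it has no zero in $E\cup\overline E\cup[-\varepsilon,\infty)$.

Call $f\in d+\theta\mathcal A^N$ *admissible* if no component vanishes in $\mathbf C_+$. For $t=\ell,\dots,0$, we construct an admissible $f\in\mathcal V_{\mathcal P_t}$ whose jets lie in $Z_t(a)$ for all $a\in E$.

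*Step 1: $t=\ell$.* For $I\in\mathcal P_\ell$, let $\pi_I$ be the common value of the $\pi_i$, $i\in I$. Set
$$
\phi_I(s)=\exp\left(-\theta(s)\sum_{\pi_I(a)=0}\int_{-\varepsilon}^a\frac{d\zeta}{\theta(\zeta)(\zeta-s)}\right),
$$
where the zeros are counted with multiplicity. The paths avoid $-1$ and the zeros of $\theta$. They are real for real $a$, and conjugate for conjugate $a$. Off the paths,
$$
\phi_I(s)=\frac{(s+\varepsilon)^{\deg\pi_I}}{\pi_I(s)}\exp\left(\sum_{\pi_I(a)=0}\int_{-\varepsilon}^a\frac{1-\theta(s)/\theta(\zeta)}{\zeta-s}\,d\zeta\right).
$$
The last integrand has no singularity at $s=\zeta$. Hence $f_i=d_i\phi_I$, for $i\in I$, extends to an element of $\mathcal A$ with no zero in $\mathbf C_+$.

The first formula is valid near infinity and near the zeros of $\theta$, and it shows that $(f_i-d_i)/\theta\in\mathcal A$. So $f$ is admissible, and $f\in\mathcal V_{\mathcal P_\ell}$ by (C1). Its jets differ from those of $(d_i/\pi_i)_i$ by factors in $U_{\mathcal P_\ell}(a)$. They lie in $Z_\ell(a)$ by (C2).

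*Step 2: from $t$ to $t-1$.* Consider
$$
f+\theta f_1\cdots f_N\,v,\qquad v\in\mathcal A^N\cap\mathcal V_{\mathcal P_t}.
$$
This vector is admissible when $v$ is uniformly small. The scalar factor $\theta f_1\cdots f_N$ does not vanish on $E$. By Lemma 2(b), small elements $v$ of a suitable finite dimensional space therefore produce all small changes of the jets within the spaces $V_{\mathcal P_t}(a)$. By (10), we may thus assume that the jet of $f$ at each $a\in E$ lies in
$$
U_{\mathcal P_t}(a)\cdot\big(Z_{t-1}(a)\cap V_{\mathcal P_t}(a)\big).
$$

Next multiply each block $I\in\mathcal P_t$ of $f$ by $\exp(\theta r_I)$, with rational $r_I\in\mathcal A$. By Hermite interpolation, these factors realize arbitrary elements of the groups $U_{\mathcal P_t}(a)$. At real points the required logarithms are real, by positivity. So the jets can be moved into $Z_{t-1}(a)$. The new vector is admissible and lies in $\mathcal V_{\mathcal P_t}\subset\mathcal V_{\mathcal P_{t-1}}$.

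*Step 3: the controller.* At $t=0$ we have $f=d+\theta v$ with $v\in\mathcal A^N\cap\mathcal V$. By Lemma 2(a), near each point of $E$ the vector $f$ is $W$ times a holomorphic germ. The same is then true of $v$.

Interpolating these germs gives $v=W\xi+b\,v'$, with $\xi\in\mathcal A^{q+1}$ and $v'\in\mathcal A^N\cap\mathcal V$. Thus
$$
b_0f=b_0d+\frac{e^{-hs}}{s+1}\left(\frac{\Delta}{b}W\xi+\Delta v'\right),
$$
which belongs to $\mathcal M_h$ by Lemma 2(a). Lemma 3, applied to $b_0f$, finishes the proof. ∎

## 5 Applications of the Criterion

Throughout this section $\min\{m,p\}=1$. The first result covers the usual case of parameter uncertainty, in which the unstable poles differ from one system to another.

**Corollary 1.** *Suppose that $\pi_1,\dots,\pi_N$ are pairwise different and that no row of $W$ vanishes in $\overline{\mathbf C}_+$. Then the family is stabilizable at every delay if and only if*

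*(a) $W$ has normal rank $N$, that is, $G_1,\dots,G_N$ are affinely independent over the meromorphic functions; and*

*(b) for every real $a\ge0$ there is $\xi\in\mathbf R^{q+1}$ with $W(a)\xi>0$.*

**Proof.** Condition (b) is necessary because $f(a)>0$. Condition (C1) forces $\mathcal P_\ell$ to consist of singletons, and then $d\in\mathcal V_{\mathcal P_\ell}$ is exactly (a).

Conversely, the hypotheses give Assumption 1 and $Z_0(a)\ne\emptyset$ for all $a\in E$. Take the chain that passes directly to singletons. By (a), $V_{\mathcal P_\ell}(a)$ is the whole jet space. Hence $Z_\ell(a)=U(a)$, and (C2) holds. ∎

For $h=0$, the sufficiency part is close to the interpolation results of [10]. The next result shows the role of the pole assumption made in [4].

**Corollary 2.** *If no $A_i$ has an eigenvalue in $\mathbf C_+$, then Assumption 1 is necessary and sufficient for stabilizability at every delay. If $m=p=1$ and at least three of the $G_i$ are different, then stabilizability at every delay requires that no $A_i$ have an eigenvalue in $\mathbf C_+$.*

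**Proof.** For the first statement take $\ell=0$, and recall that $d$ is a column of $W$.

For the second, an affine function of one variable with values in $\{0,1\}$ at three distinct points is constant. So (C1) forces $\ell=0$, and all $\pi_i$ equal one polynomial $\pi$. If $\pi(a)=0$ with $a\in E$, then (C2) and Lemma 2(a) give $d/\pi=W\xi$ with $\xi$ holomorphic at $a$. But $W$ has rank two, so $\xi=(1/\pi,0)^{\mathrm T}$, a contradiction. ∎

**Corollary 3.** *Let all $\tau_{ij}=0$, and fix $N$, $m$, $p$ and the orders $n_i$. The families that are stabilizable at every delay form a semialgebraic set defined over $\mathbf Q$. Membership can thus be decided by finitely many rational operations and sign tests on the entries of the system matrices.*

**Proof.** Up to powers of $s+1$, the minors of $W$ are polynomials in $s$ and the data, of bounded degree. Divide the data into finitely many cases according to which minors vanish identically. In each case, $\Delta$ and the relations are given by fixed minors, and $\nu$ can be chosen uniformly.

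By the proof of Lemma 2(c), $V_{\mathcal P}(a)$ consists of the jets of the solutions of
$$
\sum_{i\in I}c_iv_i\equiv0 \pmod{(s-a)^{\nu+\nu'}}\qquad\text{for all } c \text{ and } I\in\mathcal P,
$$
with a uniform $\nu'$. There are finitely many chains. Hence condition (iii) of Theorem 2 is a first-order formula over the real field. The Tarski–Seidenberg theorem [17] eliminates its quantifiers. ∎

## 6 Two Illustrative Examples

### 6.1 Unstable Oscillators with Two Input Delays

Let $\tau>0$, let the numbers $\sigma_i>0$ be distinct, and consider
$$
\dot x_i=\begin{bmatrix}\sigma_i&1\\-1&\sigma_i\end{bmatrix}x_i+\begin{bmatrix}1\\0\end{bmatrix}u(t-h)+\begin{bmatrix}0\\1\end{bmatrix}u(t-h-\tau),\qquad y=x_i .
$$
In a common eigenbasis, the components of $G_i$ are $(1\mp\mathrm ie^{-\tau s})/(s-\sigma_i\mp\mathrm i)$. The numerators have no zeros in $\mathbf C_+$, so no row of $W$ vanishes.

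A nontrivial affine combination of these components vanishes for at most two values of $\sigma_i$. So any three of the $G_i$ are affinely independent, while four points in a plane never are. Condition (b) of Corollary 1 holds because $d>0$ on $[0,\infty)$.

Therefore any three of these systems have a common controller at every delay, however far apart they are. Any four have none for large $h$, however close they are.

### 6.2 Systems with a Common Unstable Pole

Let $N\ge4$, and consider the first-order systems with one input and two outputs
$$
G_1=\frac{[\,1\ \ 0\,]}{s-1},\qquad G_i=\frac{[\,i\ \ 1\,]}{s-1},\quad i=2,\dots,N.
$$
Assumption 1 holds with $\xi=(-1,0,0)^{\mathrm T}$. We have $E=\{1\}$ and can take $\nu=1$. The set $Z_0$ consists of the positive vectors $(\alpha,\,2\alpha+\beta,\dots,N\alpha+\beta)$.

The only nontrivial partition allowed by (C1) is $\mathcal P_1=\{\{1\},\{2,\dots,N\}\}$, and $\mathcal V_{\mathcal P_1}=\mathcal V$. The set $U_{\mathcal P_1}Z_0$ consists of the positive vectors whose last $N-1$ entries form a strictly increasing arithmetic progression. The constant vector required by (C2) lies in the closure of this set, though not in the set itself. So the family is stabilizable at every delay for every $N$, and the closure in (10) cannot be omitted.

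Now add the system $G_0=2G_1$. Condition (C1) keeps the indices $0$ and $1$ in one block. On every $Z_t$, the corresponding components then have ratio $2$, so (C2) fails. A static gain stabilizes the enlarged family at $h=0$, but no controller (3) does so for large $h$.

## 7 Conclusion

This paper has studied when one finite dimensional controller can stabilize several linear systems under an arbitrarily large known input delay. For $m$ inputs and $p$ outputs, the unstable pole multiplicities must lie in an affine space of dimension $mp$, and this bound is sharp. For a single input or a single output, an exact condition has been obtained, which is a finite rational test when the common delay is the only delay. An exact condition for $\min\{m,p\}\ge2$ remains open.

## Appendix

### A1. Proof of Lemma 1

Rescale so that $R=1$. Write
$$
S-\log|\varphi|=u+\sum_j\mathcal G(\cdot,z_j),
$$
where $u\ge0$ is harmonic, $\mathcal G$ is the Green function of the disc, and the $z_j$ are the zeros of $\varphi$. At some point of $D$ the left side is at most $2S$. Hence $\sum_j(1-|z_j|)=O(S)$. Harnack's inequality also gives $u=O(S/\delta)$ on $|z|\le1-\delta$.

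For $|z|=r$ and $|z_j|=\varrho$,
$$
\mathcal G(z,z_j)\le\log\frac{1-r\varrho}{|r-\varrho|}\le\log\left(1+\frac{2(1-\varrho)}{|r-\varrho|}\right).
$$
Put $x=2(1-\varrho)/\delta$, and let $r\in[1-2\delta,1-\delta]$. If $x\le1$, the right side is at most $2x$. If $x>1$, it is at most $x\log(1+\delta/|r-\varrho|)$, whose mean over $r$ is $O(x)$. Summing over $j$ proves the lemma. ∎

### A2. Proof of Lemma 2

(a) The first statement is Cramer's rule, and it also holds for germs. For the second, write $v=W\xi+(s-a)^\nu v'$ with $\xi$ and $v'$ holomorphic. Then $v'\in\mathcal V$, and $\Delta$ divides $(s-a)^\nu$ at $a$. So the first statement applies to the remainder.

(b) The space $\mathcal V_{\mathcal P}$ is the kernel of the matrix $\Gamma$ whose rows are the $\mathbf 1_Ic$. It therefore has a basis $v_1,\dots,v_k\in\mathcal A^N$ over the meromorphic functions. A germ in $\mathcal V_{\mathcal P}$ has the form $\sum_j\gamma_jv_j$ with meromorphic germs $\gamma_j$.

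Choose real proper rational functions $\tilde\gamma_j$ whose poles in $\overline{\mathbf C}_+$ lie in $E\cup\overline E$, and which satisfy $\tilde\gamma_j-\gamma_j=O((s-a)^\nu)$ at each $a\in E$. Then $\sum_j\tilde\gamma_jv_j$ belongs to $\mathcal A^N$ and has the required jets.

(c) Put $\Gamma$ in Smith form over the germs at $a$, with nonzero diagonal entries $(s-a)^{k_1},\dots,(s-a)^{k_r}$. In the new coordinates, $\mathcal V_{\mathcal P}$ is given by the vanishing of the first $r$ components. The jets of these components are linear functions of the Taylor coefficients of $\Gamma v$ of order less than $\nu+\nu'$, for any $\nu'\ge\max_jk_j$. Cauchy's estimates give the bound. ∎

### A3. Proof of Lemma 3

The components of $f$ have finitely many zeros on the imaginary axis. We remove them by low gain corrections, in the spirit of [3, 4].

Let $\chi\in\mathcal A$ be rational with $\chi(\infty)=1$, and let its order at each point of $\overline{\mathbf C}_+$ be the largest order of the $f_i$ there. Suppose that $\chi(\mathrm i\omega)=0$ with $\omega\ge0$. By Assumption 1, there is $v\in\mathcal M_h$ whose components are nonzero at $\mathrm i\omega$, and positive there if $\omega=0$. Put $\psi_i=\chi v_i/f_i\in\mathcal A$. At least one $\psi_i(\mathrm i\omega)$ is nonzero.

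We replace $f$ by $f+\kappa\chi v$, whose components are $f_i(1+\kappa\psi_i)$. The function $\kappa$ is chosen as follows.

If $\omega=0$, then $\psi_i(0)\ge0$. Take $\kappa=\varepsilon/s$. Then $1+\kappa\psi_i=1+\varepsilon\psi_i(0)/s+O(\varepsilon)$, which has positive real part for small $\varepsilon>0$.

If $\omega>0$, choose a real $\alpha$ and a small $\gamma\in(0,1)$ so that the closed sector $\{e^{\mathrm i\alpha}s^{-\gamma}:s\in\overline{\mathbf C}_+\}$ contains none of the finite values $-1/\psi_i(\mathrm i\omega)$. Put
$$
R(s)=\frac{e^{\mathrm i\alpha}}{s}\left(\frac{s+\delta}{1+\delta s}\right)^{1-\gamma}.
$$
As $\delta\downarrow0$, $R$ tends to $e^{\mathrm i\alpha}s^{-\gamma}$ uniformly on $\overline{\mathbf C}_+$ in the spherical metric. Fix $\delta$ so small that every $1+\psi_i(\mathrm i\omega)R$ is bounded away from zero. Take
$$
\kappa(s)=R\left(\frac{s-\mathrm i\omega}{\varepsilon}\right)+\overline{R\left(\frac{\bar s-\mathrm i\omega}{\varepsilon}\right)} .
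$$
Since $sR(s)$ is bounded, we have, uniformly for $s\in\overline{\mathbf C}_+$ with $\operatorname{Im}s\ge0$,
$$
1+\kappa\psi_i=1+\psi_i(\mathrm i\omega)R\left(\frac{s-\mathrm i\omega}{\varepsilon}\right)+O(\varepsilon).
$$
By symmetry, $1+\kappa\psi_i$ has no zero in $\overline{\mathbf C}_+$ for small $\varepsilon>0$.

In both cases $\kappa\chi\in\mathcal A$ and $\kappa(\infty)=0$. So the new vector lies in $\mathcal M_h$ and has the same value at infinity. No zero is created. For at least one $i$, the factor $1+\kappa\psi_i$ has a simple pole at $\mathrm i\omega$, which cancels a zero of $f_i$. After finitely many steps, all components are units.

Finally, write $f_i=d_i(X+e^{-hs}G_iY)$. Approximate $X$ and $Y$ uniformly on $\overline{\mathbf C}_+$ by real polynomials in $(s-1)/(s+1)$, keeping $X(\infty)=1$. The $f_i$ remain units. The vector $-Y/X$ is proper, and it has a realization (3) whose characteristic polynomial is the numerator of $X$ over a common denominator $(s+1)^{n_c}$. By (4), this controller stabilizes every system of the family. ∎
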